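# Sparse and minimal features are generically identifiable from pooled regression labels, without task identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-task disentanglement assume that the learner knows which examples belong to which task. We show that this information can be dropped. In our main setting, each example has one real label, produced by a hidden sparse affine head. The head is drawn independently of the input from an unknown light-tailed distribution. Suppose that this distribution is generic, that its supports isolate each factor, and that the factors obey no polynomial relation. Then the pooled law $p(x,y)$ determines the number $d$ of factors. The sparsest model of least width recovers the factors up to permutation, scale and shift, together with the task distribution. The backbone may be any measurable map.

Generically, $d+1$ conditional moments of the label identify the features up to an affine map, and $d$ need not. With $2d+1$ moments, recovery is Lipschitz stable among bounded models, so Hölder features are learned at the usual nonparametric regression rate. For smooth invertible backbones we also give an exact criterion without genericity, for centered factors and an independent intercept, and we cover nonlinear heads under a rank condition.

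## 1 Introduction

How much supervision does it take to recover the factors of variation behind high dimensional data? Unlabelled observations do not suffice in general [9]. Lachapelle et al. [10] and Fumero et al. [5] proposed to use a collection of prediction tasks, each depending on a few unknown factors. Fumero et al. organize this idea around two principles:

- *Sparse sufficiency*: the representation solves every task, and each task reads few features.
- *Minimality*: tasks reuse features, so that no factor is stored twice or in pieces.

In their generative model the support of a task is a hidden variable, and their identifiability proposition is phrased for an observer of $p(X,Y)$. Its proof, however, works with the conditional laws $p(x,y\mid S)$ separately. Other analyses, including recent ones for nonlinear heads, also keep the tasks apart [10, 12, 16].

Much labelled data does not come in this form. Ratings, prices and relevance scores are produced by different people for different purposes, often with no record of who produced which. Each example may come from a task that is never seen again, so no head can be fitted. For each input we can learn only a histogram of labels, with nothing to link the histograms of two inputs.

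We show that, for generic regression tasks, minimality supplies the link. Among all ways of coupling the histograms into a random affine head, essentially only one uses the fewest features. Sparsity then selects its axes.

Our first three contributions concern light-tailed affine heads drawn independently of the input, under assumptions A1–A3 below.

- We prove that, for a generic task distribution, $p(x,y)$ identifies the number of factors, the factors and the task distribution. Competing models may use any measurable backbone and any distribution of affine heads (Theorem 2.1 and Proposition 2.2).
- We prove a linear error bound among bounded models. It reduces feature recovery to $2d+1$ ordinary regressions. It recovers the axes too when tasks use fewer than $d$ factors and the largest supports isolate the factors (Theorem 2.3).
- For smooth invertible backbones, factors ranging around the origin and an independent intercept, we give a necessary and sufficient condition. A condition on the supports alone implies it (Theorem 2.4).
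- We extend pooled identifiability to smooth nonlinear heads, for smooth invertible backbones and under support and rank conditions (Theorem 2.5).

## 2 Method

### 2.1 Learning from pooled labels

Let $z=z(x)\in\mathbb R^d$ be the factors of an input $x$. A task is a random pair $(b,w)\in\mathbb R\times\mathbb R^d$, drawn afresh for each example, and
$$y=b+\langle w,z(x)\rangle .$$
The variable $b$ contains both the intercept and the label noise, and it may depend on $w$. Only $(x,y)$ is observed.

Write $S$ for the support of $w$, and $\Delta$ for the family of supports of positive probability. A family of sets *isolates the factors* if each $i\in[d]$ lies in some member, and the members containing $i$ intersect in $\{i\}$. We assume:

- **A1.** The pair $(b,w)$ is independent of $x$ and has a finite exponential moment.
- **A2.** Every nonzero polynomial is almost surely nonzero at $z$.
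- **A3.** Given $S$, the vector $w_S$ puts no mass on any hyperplane through the origin of $\mathbb R^S$. The family $\Delta$ isolates the factors.

A2 holds whenever $z$ has a density, and the factors may be dependent. It also allows more factors than input dimensions, as with $z(x)=(x,e^x,e^{x^2})$ for $x$ uniform on an interval. A3 is the pair of task variability assumptions used in [10], where task identities are known.

**Sufficiency, minimality and sparsity.** A *model* consists of a width $M$, a measurable backbone $\hat z(x)\in\mathbb R^M$, and a distribution of heads $(\hat b,\hat w)$. It is *sufficient* if, for almost every $x$, the variable $\hat b+\langle\hat w,\hat z(x)\rangle$ has law $p(y\mid x)$. A sufficient model is *minimal* if no sufficient model has smaller width. We measure sparsity by $\mathbb E\|\hat w\|_0$.

### 2.2 Training method

The conditional moments of the label are polynomials in the factors. Define
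$$m_r(z)=\mathbb E(b+\langle w,z\rangle)^r,\qquad \mu_r(z)=\mathbb E\langle w,z\rangle^r .$$
Then $\mathbb E[y^r\mid x]=m_r(z(x))$. The degree of $m_r$ is at most $r$, and $\mu_r$ is its part of degree $r$. Fix an order $R$ and write $m=(m_1,\dots,m_R)$.

Let $\mathcal M(M,j)$ be the space of tuples $q=(q_1,\dots,q_R)$ of real polynomials in $M$ variables such that $\deg q_r\le r$ and every monomial involves at most $j$ variables. Fix a radius $\rho$. A *candidate of type $(M,j)$* is a tuple $q\in\mathcal M(M,j)$ with coefficients bounded by $\rho$, together with a measurable backbone satisfying $|\hat z|\le\rho$. Norms $\|\cdot\|$ are in $L^2$ of the input law.

**Algorithm.** Regress $y,y^2,\dots,y^R$ on $x$ by any method, and call the result $\tilde m(x)$. Given a tolerance $\tau$, scan the types $(M,j)$ with $1\le j\le M$ in lexicographic order. Stop at the first type that has a candidate with $\|q(\hat z)-\tilde m\|\le\tau$, and return such a candidate. Thus width is minimized first and sparsity second.

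### 2.3 Theoretical analysis

Call $m$ *separating* if:

1. $\mu_1,\dots,\mu_R$ have no common zero in $\mathbb C^d\setminus\{0\}$;
2. each coordinate $z_i$ is a rational function of $m_1,\dots,m_R$.

Call it *strongly separating* if the functions in (2) can be taken to be polynomials. These conditions involve finitely many moments of the true task distribution. They place no restriction on the learner, who knows neither $m$ nor its inverse.

**Theorem 2.1 (identifiability).** *Assume A1–A3, and let $m$ be separating for some order $R$. Every sufficient model has $M\ge d$, so the minimal ones have $M=d$. Every minimal model satisfies the following.*

*(a) There are an invertible matrix $A$ and a vector $a$ such that $z=A\hat z+a$ almost surely.*

*(b) The head $(\hat b,\hat w)$ has the law of $(b+\langle w,a\rangle,\,A^\top w)$.*

*(c) $\mathbb E\|\hat w\|_0\ge\mathbb E\|w\|_0$, with equality if and only if $A$ is a scaled permutation matrix.*

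*The bound $M\ge d$, and (a) when $M=d$, hold for every model whose heads have $R$ finite moments and which reproduces the first $R$ conditional moments of $y$.*

The hypothesis holds generically for every admissible pattern of supports. Let $L_r$ be the span of the monomials of degree at most $r$ whose variables all lie in a single member of $\Delta$. Then $m$ belongs to $L=L_1\times\dots\times L_R$.

**Proposition 2.2 (separating task distributions).**

*(a) Suppose every factor occurs in some member of $\Delta$. If $R\ge d+1$, the elements of $L$ that are not separating lie in a proper algebraic subset. If $R\ge 2d+1$, those that are not strongly separating lie in an algebraic subset of codimension at least $R-2d$. For fixed support probabilities, the distributions satisfying A1 in which each $(b,w_S)$ has a conditional density fill an open subset of $L$.*

*(b) Assume A1, and let $b,w_1,\dots,w_d$ be independent. Let each $w_i$ be bounded and be a nontrivial mixture of an atom at zero and a density. Suppose that $w_i$ has the law of $cw_j$ only when $i=j$ and $c=1$. Then $m$ is separating for some $R$.*

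Part (b) applies, for example, when the activation probabilities are distinct and the means are nonzero. We next allow errors in the moments.

**Theorem 2.3 (stability).** *Assume A1–A3 and $|z|\le\rho$, and let $m$ be strongly separating. There are $c,C>0$, depending on the true model, $R$ and $\rho$, with the following property. For a candidate of type $(M,j)$, put $\varepsilon=\|q(\hat z)-m(z)\|$.*

*(a) If $M<d$, then $\varepsilon\ge c$. If $M=d$, then*
$$\inf_{A\ \mathrm{invertible},\ a}\ \|z-A\hat z-a\|\le C\varepsilon .$$

*(b) Suppose also that the largest supports have size $k<d$, that they alone isolate the factors, and that $R\ge 2k+2$. If $M=d$ and $j<k$, then $\varepsilon\ge c$. If $M=d$ and $j=k$, the bound in (a) holds with $A$ restricted to scaled permutation matrices.*

**Sample complexity.** Suppose that $\rho$ also bounds the coefficients of $m$, and that $\|\tilde m-m(z)\|\le\tau<c/2$. The true model is then feasible for the algorithm, and every feasible candidate has $\varepsilon\le2\tau$. So the algorithm returns $M=d$ and recovers $z$ within $2C\tau$, up to an affine map. Under (b) it also returns $j=k$ and recovers the individual factors.

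For example, let $x$ be uniform on $[0,1]^n$ and let $z$ be $\beta$-Hölder. Each $m_r\circ z$ is $\beta$-Hölder, and $y^r$ has bounded conditional variance. With $N$ examples and any fixed confidence, standard regression estimators therefore allow
$$\tau=O\big(N^{-\beta/(2\beta+n)}\big).$$
This is the minimax rate for a learner who receives noisy measurements of the factors themselves [14]. An upper bound $D$ on $d$ is enough to choose the order, since $R=2D+1$ works generically.

Symmetric task distributions, such as Bernoulli–Gaussian weights with independent noise, are not separating. They can be handled when the backbone is smooth and invertible, as in [5]. If $z$ ranges over an open set $Z$, call a model *regular* when $\hat z=h(z)$ for a $C^\infty$ diffeomorphism $h$ from $Z$ onto an open subset of $\mathbb R^d$.

**Theorem 2.4 (an exact criterion).** *Assume A1 and A3. Let $b$ be independent of $w$, and let $z$ have a positive density on a connected open set $Z$ containing $0$.*

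*(a) All regular sufficient models have affine $h$ if and only if the gradients $\nabla\mu_r$, $r\ge1$, span $\mathbb R^d$ at some point. In that case every sufficient model has $M\ge d$, and the regular sufficient models satisfy (a)–(c) of Theorem 2.1.*

*(b) The spanning condition holds whenever the factors can be ordered so that each is the first element of some member of $\Delta$.*

Part (b) asks nothing further of the weights. It applies whenever every singleton is a possible support, and in particular to independent Bernoulli supports.

Finally, let the heads be nonlinear and the label space arbitrary:
$$p(y\mid z)=\sum_{S\in\Delta}p(S)\,p_S(y\mid z_S).$$
A *smooth $k$-sparse model* is a mixture of the same form in features $\hat z=h(z)$, where $h$ is smooth and each component reads at most $k$ features. Fix a linear space of test functions $F$ of the label. We require the expectation of each $F$ under each component, true or learned, to be smooth in the features. Put $G_F(z)=\mathbb E[F(y)\mid z]$. Its Taylor polynomials of order $k+1$ belong to $L_{k+1}$.

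**Theorem 2.5 (nonlinear heads).** *Let $z$ have a positive density on a convex open set $Z$. Suppose that the largest supports have size $k<d$ and isolate the factors. Suppose that, at each point of a dense subset of $Z$, the Taylor polynomials of order $k+1$ of the functions $G_F$ span $L_{k+1}$. Then every smooth $k$-sparse model that reproduces $p(y\mid x)$ has $M\ge d$. If it is regular, then $h$ is a componentwise transformation followed by a permutation.*

The rank condition can hold in classification with at least $\dim L_{k+1}$ classes of positive probability. At a given point, the Taylor polynomials of all but one class probability can be perturbed freely in $L_{k+1}$, so the condition is generic there. For analytic heads it then holds on a dense set.

**Remarks.** In Theorem 2.1, minimality reduces an arbitrary measurable ambiguity to an affine one, and sparsity removes the affine one. Part (b) also recovers information that the data never display. We never see one task on two inputs, yet we learn the law of $\langle w,z(x)-z(x')\rangle$, the change in a task's response when its input changes.

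**Relation to [5] and [10].** Theorems 2.1 and 2.5 give conditions under which the conclusion proposed in [5] follows from $p(X,Y)$ itself. Section 4 shows that conditions on the supports like A3 are not enough on their own. In [10], linear identifiability comes from equating the true and learned predictors task by task, at known width. That equation is unavailable here, and replacing it is our main step. The passage from an affine map to a permutation follows the idea of [10]. Unlike [10], we need all tasks to share one input distribution.

## 3 Related work

**Learning from multiple tasks.** For linear representations of Gaussian inputs, the moment estimator of Tripuraneni et al. [15] already recovers the shared subspace from pooled examples. It relies on the known parametric form of the features. Aliakbarpour et al. [1] study metalearning from very few examples per task, grouped by task. Random coefficient regression [3, 8] recovers a distribution of heads from one label per individual when the regressors are known. In our setting the regressors, their number and the distribution of heads are all unknown.

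**Disentangled representations.** Park et al. [12] identify binary factors from nonlinear sparse tasks. Zheng et al. [16] identify task-relevant blocks through Jacobian sparsity. Both distinguish the tasks from one another. Roeder et al. [13] obtain linear identifiability from a single conditional law of softmax form, a form that mixing over tasks does not preserve. Our proof of Theorem 2.5 applies the vanishing mixed derivative argument for additive and low-interaction decoders [4, 11] to the map $z\mapsto p(y\mid z)$.

**Tomography with unknown directions.** The law $p(y\mid x)$ is a one-dimensional projection of the task distribution along the unknown vector $(1,z(x))$. Goncharov [6] and Basu and Bresler [2] used the polynomial form of projection moments to recover unknown viewing angles, and we borrow that starting point. There the dimension is known and the unknowns are rotations. Here the dimension is arbitrary and unknown, as are the lengths of the projection vectors.

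## 4 Examples

**Binary labels are not enough.** The pooled law of a binary label is one number for each input. Its logit is a single feature that reproduces this law with a fixed logistic head, whatever the value of $d$.

**Assumptions A1–A3 are not enough.** Let $S$ be uniform on the three pairs in $\{1,2,3\}$, with $w_S$ standard Gaussian and $b=0$. Given $S$ and $z$, the label is $\mathcal N(0,|z_S|^2)$. Take the three norms $|z_S|$ as features, and let each head read one of them with a standard Gaussian weight. This entangled model is sufficient, has the true width, and is strictly sparser than the true model.

**Without minimality, features split.** Take Bernoulli–Gaussian weights and any function $\theta(x)$. Replace $z_i$ by the pair $(z_i\cos\theta,\,z_i\sin\theta)$, with two independent Gaussian weights that are active together. The pooled law is unchanged, and $z_i$ need not be an affine function of the new features.

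**The number $d+1$ is sharp.** Let $d\ge2$. Confine $z$ to a small ball around a point where $m=(m_1,\dots,m_d)$ has a nonsingular Jacobian. Add independent Gaussian noise of small variance $s>0$ to $b$, and call the new moment map $\hat m$. By the inverse function theorem, $\hat z=\hat m^{-1}(m(z))$ is well defined on the ball. This model matches $d$ moments and has the same $w$. If $\hat z$ were affine in $z$, the polynomials $m_2-m_1^2$ and $\hat m_2-\hat m_1^2$ would have the same minimum on $\mathbb R^d$. Their minima differ by $s$.

## 5 Conclusions

For generic sparse regression tasks satisfying A1–A3, grouping examples by task is unnecessary for disentanglement. The pooled distribution determines the number of factors, and the sparsest minimal model recovers them. Under the hypotheses of Theorem 2.3, the recovery error is at most a constant times the error of a few regressions.

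**Limitations and future work.** Tasks must be independent of inputs, and A2 excludes discrete factors. The constants in Theorem 2.3 come from compactness and may grow quickly with $d$, since moments of order $2d+1$ are hard to estimate. The fitting step is nonconvex, and we give no efficient algorithm or experiments. We use exact width and support counts, and we do not analyze the $L_1$ and entropy penalties of [5].

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[2] S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles. IEEE Transactions on Image Processing, 2000.

[3] R. Beran, P. Hall. Estimating coefficient distributions in random coefficient regressions. Annals of Statistics, 1992.

[4] J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, W. Brendel. Interaction asymmetry: a general principle for learning composable abstractions. ICLR, 2025.

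[5] M. Fumero, F. Wenzel, L. Zancato, A. Achille, E. Rodolà, S. Soatto, B. Schölkopf, F. Locatello. Leveraging sparse and shared feature activations for disentangled representation learning. arXiv:2304.07939, 2023.

[6] A. B. Goncharov. Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos. Acta Applicandae Mathematicae, 1988.

[7] J. Harris. *Algebraic Geometry: A First Course.* Springer, 1992.

[8] S. Hoderlein, J. Klemelä, E. Mammen. Analyzing the random coefficient model nonparametrically. Econometric Theory, 2010.

[9] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks, 1999.

[10] S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien, Q. Bertrand. Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. ICML, 2023.

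[11] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.

[12] K. Park, K. Frans, P. Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

[13] G. Roeder, L. Metz, D. P. Kingma. On linear identifiability of learned representations. ICML, 2021.

[14] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 1982.

[15] N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[16] Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026.

## A Proof of Theorem 2.1

The argument has three steps:

- Every polynomial relation among the learned moments also holds among the true ones. This bounds the width from below.
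- At minimal width the two sets of relations coincide. The true factors are then polynomials in the learned features, and these polynomials have degree one.
- The affine map determines the distribution of heads, after which sparsity fixes the axes.

The first two steps form a lemma that we will reuse.

**Lemma A.1.** *Let $(z,\hat z)$ be any random pair in $\mathbb R^d\times\mathbb R^M$ with $z$ satisfying A2. Suppose $q(\hat z)=m(z)$ almost surely, where the $q_r$ are real polynomials of degree at most $r$.*

*(i) If $\mathbb C[m]$ has transcendence degree $d$, then $M\ge d$. This applies whenever $m$ satisfies condition (1).*

*(ii) If $m$ is separating and $M=d$, there is an invertible real affine map $\Psi$ such that $q=m\circ\Psi$ and $z=\Psi(\hat z)$ almost surely.*

**The number of factors.** We first show that condition (1) makes $\mathbb C[z]$ a finite module over $\mathbb C[m]$. By the Nullstellensatz, there is $e_0$ such that each monomial of degree $e\ge e_0$ can be written as $\sum_r g_r\mu_r$, with $g_r$ homogeneous of degree $e-r$. The monomial differs from $\sum_r g_rm_r$ by terms of lower degree. By induction, the monomials of degree below $e_0$ generate the module.

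Hence every $z_i$ is integral over $\mathbb C[m]$, and $\mathbb C[m]$ has transcendence degree $d$. The same argument applies to $\mu=(\mu_1,\dots,\mu_R)$, so $D\mu$ has generic rank $d$.

Now consider the prime ideals
$$I=\{H:H\circ m=0\},\qquad \hat I=\{H:H\circ q=0\}$$
of $\mathbb C[t_1,\dots,t_R]$. If $H\in\hat I$, then $H(m(z))=0$ almost surely, so $H\in I$ by A2. Thus $\hat I\subseteq I$. The quotient by $I$ has dimension $d$, and the quotient by $\hat I$ has dimension at most $M$. This proves (i).

**Minimal width forces an affine map.** Let $M=d$. A strict inclusion of prime ideals lowers the dimension of the quotient, so $\hat I=I$. Therefore $m_r\mapsto q_r$ defines an injective homomorphism
$$\iota:\mathbb C[m]\to\mathbb C[u_1,\dots,u_d].$$
By condition (2), the fraction field of $\mathbb C[m]$ is $\mathbb C(z)$. Extend $\iota$ to this field and put $\Psi_i=\iota(z_i)$. Each $\Psi_i$ is a rational function that is integral over $\mathbb C[u]$. Polynomial rings are integrally closed, so $\Psi_i$ is a polynomial. By construction, $m\circ\Psi=q$.

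Suppose that $\Psi$ has degree $e\ge2$, and let $\Psi^{\rm top}\ne0$ be its part of degree $e$. The part of $q_r$ of degree $re$ is $\mu_r\circ\Psi^{\rm top}$. It vanishes for every $r$, because $\deg q_r\le r$. Any nonzero value of $\Psi^{\rm top}$ then contradicts condition (1). So $\Psi$ is affine.

By condition (2), there are polynomials $H,H_i$ with $H\circ m\ne0$ and $(H\circ m)z_i=H_i\circ m$. Applying $\iota$ gives $(H\circ q)\Psi_i=H_i\circ q$. Evaluating these identities at $z$ and $\hat z$ respectively yields
$$H(m(z))\,\big(z_i-\Psi_i(\hat z)\big)=0\quad\text{almost surely.}$$
By A2, $z=\Psi(\hat z)$ almost surely.

Taking real parts gives $z=(\operatorname{Re}\Psi)(\hat z)$. This affine map is invertible because $z$ is not confined to a hyperplane. Hence $\hat z$ satisfies A2 as well, which forces $\operatorname{Im}\Psi=0$. This proves (ii). ∎

For the last step, given a $d\times d$ matrix $A$, let
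$$T(S)=\{l:A_{il}\ne0\text{ for some }i\in S\}.$$

**Lemma A.2** (cf. [10]). *Let $A$ be invertible. For $w\in\mathbb R^S$ outside finitely many hyperplanes through the origin, the support of $A^\top w$ is $T(S)$. Moreover $|T(S)|\ge|S|$. If equality holds throughout a family that isolates the factors, then $A$ is a scaled permutation matrix.*

*Proof.* The linear form $(A^\top w)_l$ is nonzero on $\mathbb R^S$ exactly when $l\in T(S)$. We have $A^\top\mathbb R^S\subseteq\mathbb R^{T(S)}$, which gives the inequality. If the sizes agree, so do the two spaces. Intersecting over the members that contain $i$ shows that the line $A^\top\mathbb R^{\{i\}}$ is a coordinate subspace. So each row of $A$ has one nonzero entry. ∎

**Recovering the heads and the axes.** Take a sufficient model. If $1,\hat z_1,\dots,\hat z_M$ are almost surely linearly dependent, remove a feature and absorb it into the heads. Repeat until they are independent.

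We can then choose inputs at which sufficiency holds and whose vectors $(1,\hat z(x))$ form a basis. Each coordinate of the head is a linear combination of its responses at these inputs, so it has all moments. Let $\hat m_r$ be the resulting moment polynomials. Lemma A.1 shows that the reduced width is at least $d$. Thus $M\ge d$, no feature was removed if $M=d$, and (a) holds. The final assertion of the theorem is Lemma A.1 itself.

For every $r$, we have $\hat m_r(\hat z)=m_r(A\hat z+a)$ almost surely. Since $\hat z$ satisfies A2, this is a polynomial identity. Comparing coefficients shows that $(\hat b,\hat w)$ and $(b+\langle w,a\rangle,A^\top w)$ have the same mixed moments. A law with a finite exponential moment is determined by its moments, which proves (b).

By A3 and Lemma A.2, $\mathbb E\|\hat w\|_0=\mathbb E|T(S)|\ge\mathbb E|S|$. Equality forces $|T(S)|=|S|$ throughout $\Delta$, so $A$ is a scaled permutation matrix. The converse is immediate, and (c) follows. ∎

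## B Proof of Proposition 2.2

We use the fiber dimension theorem and two standard facts about a finite polynomial map $m:\mathbb C^d\to\mathbb C^R$ [7, Lectures 7, 11 and 14].

- The number of points in a general fiber over the image is the degree of $\mathbb C(z)$ over $\mathbb C(m)$.
- If $m$ is injective and its differential is everywhere injective, then $m$ is an isomorphism onto its closed image. In that case $\mathbb C[m]=\mathbb C[z]$.

By Appendix A, condition (1) implies that $m$ is finite.

**Generic moments.** Complexify $L$ and consider
$$\begin{aligned}
B_1&=\{(m,[v]):\mu_r(v)=0\text{ for all }r\le R\},\\
B_2&=\{(m,z,z'):z\ne z',\ m(z)=m(z')\},\\
B_3&=\{(m,z,[v]):Dm(z)v=0\},
\end{aligned}$$
where $[v]\in\mathbb P^{d-1}$. Each $L_r$ contains $z_i$ and $z_i^r$ for all $i$. Hence, once the other coordinates are fixed, each set imposes one nontrivial linear condition on each $m_r$. The dimensions of the three sets are therefore at most $\dim L-R$ plus $d-1$, $2d$ and $2d-1$, respectively.

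If $R\ge2d+1$, the closures of their projections to $L$ have codimension at least $R-2d$. Outside these closures, $m$ is strongly separating by the second fact.

If $R\ge d+1$, a general $m$ avoids the projection of $B_1$, and its fiber in $B_2$ has dimension at most $d-1$. So a general $z$ shares its image with no other point, and $m$ is separating by the first fact. Passing to real points preserves these bounds on codimension.

For openness, fix $S$ and multiply the conditional density of $(b,w_S)$ by $1+\psi$, where $\psi$ is small, bounded and has mean zero. The linear map from $\psi$ to the changes in the moments of orders $1,\dots,R$ is onto. Otherwise some nonconstant polynomial would be almost surely constant, which a density excludes. The coefficient of $z^\alpha$ in $m_r$ is a positive multiple of $\mathbb E[b^{r-|\alpha|}w^\alpha]$. Perturbing all supports therefore covers a neighborhood of $m$ in $L$.

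**Independent weights.** The function $\phi_i(t)=\mathbb Ee^{tw_i}$ is entire of exponential type. It is not of the form $e^{at}$, so it has a zero by Hadamard's factorization theorem.

If $\mu_r(z)=0$ for all $r\ge1$, then $\prod_i\phi_i(tz_i)\equiv1$. This forces $z=0$, since otherwise the product has a zero.

If $m_r(z)=m_r(z')$ for all $r$, dividing by the moment generating function of $b$ near $t=0$ gives
$$\prod_i\phi_i(tz_i)=\prod_i\phi_i(tz_i')\qquad(t\in\mathbb C).$$
Let $\Gamma\subset\mathbb C^\times$ be the countable group generated by the zeros of all the $\phi_i$. Suppose that the $z_i$ are nonzero and lie in distinct cosets of $\Gamma$. This excludes only countably many hyperplanes.

The zeros of the left side occupy $d$ cosets, and each factor on the right contributes to at most one. So there is a permutation $\sigma$ such that $\phi_{\sigma(i)}(tz'_{\sigma(i)})$ and $\phi_i(tz_i)$ have the same zeros, with multiplicity. With $c=z'_{\sigma(i)}/z_i$, Hadamard's theorem gives
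$$\phi_{\sigma(i)}(ct)=e^{at}\phi_i(t)$$
for some $a\in\mathbb C$.

Comparing second cumulants shows that $c$ is real and nonzero. Comparing first cumulants shows that $a$ is real. Thus $cw_{\sigma(i)}$ has the law of $w_i+a$. Each has a single atom, so $a=0$. The hypothesis now gives $\sigma(i)=i$ and $c=1$, so $z'=z$.

By Hilbert's basis theorem, finitely many orders $r$ suffice in both arguments. For large $R$, condition (1) holds and a general fiber is one point, since countably many hyperplanes cannot cover a nonempty Zariski open set. Hence $m$ is separating. ∎

## C Proof of Theorem 2.3

We pass to an exact limit by compactness, and then show that the only first order ambiguities are the permitted affine ones.

**Passing to a limit.** Take candidates $(q^\nu,\hat z^\nu)$ of a fixed type with residuals $\varepsilon_\nu\to0$. Along a subsequence, $q^\nu\to q$ and the laws of $(z,\hat z^\nu)$ converge weakly. All variables are bounded, so the limit pair satisfies $q(\hat z)=m(z)$ almost surely. Lemma A.1 gives $M\ge d$. If $M=d$, it gives $q=m\circ\Psi$ with $\Psi(u)=Au+a$ invertible.

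Under the hypotheses of (b), suppose that $M=d$ and $j\le k$. For a set $U$ of $j+1$ indices, the coefficient of $\prod_{l\in U}u_l^2$ in $q_{2j+2}$ is zero. It is also a positive multiple of $\mathbb E\prod_{l\in U}(A^\top w)_l^2$. Hence $A^\top w$ has at most $j$ nonzero entries almost surely. By Lemma A.2, $j=k$ and $A$ is a scaled permutation matrix.

This proves both claims of the form $\varepsilon\ge c$. For the upper bounds, we treat the two parts together:

- In (a), let $\mathcal M=\mathcal M(d,d)$ and let $\mathcal G$ be the group of invertible affine maps.
- In (b), let $\mathcal M=\mathcal M(d,k)$ and let $\mathcal G$ be the subgroup with diagonal linear part.

In both cases $m\in\mathcal M$, and $\mathcal M$ is preserved by composition with $\Psi^{-1}$ and with elements of $\mathcal G$. Let $\mathcal T$ be the tangent space at $m$ to the orbit of $\mathcal G$. It consists of the tuples $Dm\cdot v$ with $v(z)=Bz+a'$, where $B$ is diagonal in (b).

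**First order ambiguities.** We claim that if $\eta\in\mathcal M$ and $\eta=Dm\cdot v$ for a polynomial vector field $v$, then $\eta\in\mathcal T$.

Suppose $v$ has degree $e\ge2$. The part of $\eta_r$ of degree $r-1+e$ is $\nabla\mu_r\cdot v^{\rm top}$, and it must vanish. Since $D\mu$ has generic rank $d$, we get $v^{\rm top}=0$, a contradiction. So $v(z)=Bz+a'$, which settles (a).

In (b), take $r=2k+2$. The part of $\eta_r$ of degree $r$ is
$$r\,\mathbb E\big[\langle w,z\rangle^{r-1}\langle B^\top w,z\rangle\big].$$
Fix $S\in\Delta$ of size $k$, an index $i\in S$ and an index $l\notin S$. The monomial $z_iz_l\prod_{s\in S}z_s^2$ involves $k+1$ variables, so its coefficient is zero. Every product involving $k+1$ distinct coordinates of $w$ vanishes almost surely. Hence the only contribution takes $z_l$ from the last factor, and
$$\mathbb E\Big[\prod_{s\in S}w_s^2\cdot w_i\,(B^\top w)_l\Big]=0 .$$
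The integrand vanishes unless the support of $w$ is exactly $S$. Multiplying by $B_{il}$ and summing over $i\in S$ gives
$$\mathbb E\Big[\prod_{s\in S}w_s^2\,\Big(\sum_{i\in S}B_{il}w_i\Big)^2\Big]=0 .$$
By A3, $B_{il}=0$ for all $i\in S$. For any $i\ne l$, some support of size $k$ contains $i$ and omits $l$. So $B$ is diagonal, and the claim follows.

Strong separation provides a polynomial map $Q$ with $Q\circ m=\mathrm{id}$, which we may take to be real. Define
$$\Pi(z)=I-Dm(z)\,DQ(m(z)),$$
so that $\Pi\,Dm=0$. Fix a complement $\mathcal N$ of $\mathcal T$ in $\mathcal M$, and a norm $|\cdot|$ on $\mathcal M$.

If $\eta\in\mathcal M$ and $\Pi(z)\eta(z)=0$ almost surely, then A2 gives the polynomial identity $\eta=Dm\cdot(DQ(m)\eta)$. By the claim, $\eta\in\mathcal T$. Since $\mathcal N$ is finite dimensional, there is $c_0>0$ such that
$$\|\Pi(z)\eta(z)\|\ge c_0|\eta|\qquad(\eta\in\mathcal N).\tag{C.1}$$

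**The linear bound.** If the bound fails, there are candidates whose recovery errors exceed $\nu\varepsilon_\nu$. Letting $A\to0$ shows that these errors are at most $\rho$, so $\varepsilon_\nu\to0$. Pass to the limit above, so that $q^\nu\circ\Psi^{-1}\to m$.

The map $(\Phi,\eta)\mapsto(m+\eta)\circ\Phi$ from $\mathcal G\times\mathcal N$ to $\mathcal M$ has a surjective differential at $(\mathrm{id},0)$. Thus, for large $\nu$,
$$q^\nu\circ\Psi^{-1}=(m+\eta_\nu)\circ\Phi_\nu,\qquad \Phi_\nu\to\mathrm{id},\quad \eta_\nu\to0,\quad\eta_\nu\in\mathcal N .$$
Put $u_\nu=\Phi_\nu(\Psi(\hat z^\nu))$ and $e_\nu=q^\nu(\hat z^\nu)-m(z)$. Both are uniformly bounded, $\|e_\nu\|=\varepsilon_\nu$, and
$$m(u_\nu)-m(z)=e_\nu-\eta_\nu(u_\nu).\tag{C.2}$$
Since $Q$ is Lipschitz on bounded sets, we have pointwise
$$|u_\nu-z|\le C_1(|e_\nu|+|\eta_\nu|).\tag{C.3}$$

Apply $\Pi(z)$ to (C.2). It annihilates the linear term in the Taylor expansion of the left side. Using (C.3) and the boundedness of $e_\nu$, we obtain
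$$|\Pi(z)\eta_\nu(z)|\le C_2\big(|e_\nu|+|u_\nu-z|^2+|\eta_\nu|\,|u_\nu-z|\big)\le C_3\big(|e_\nu|+|\eta_\nu|^2\big).$$
By (C.1), $c_0|\eta_\nu|\le C_3(\varepsilon_\nu+|\eta_\nu|^2)$. As $\eta_\nu\to0$, it follows that $|\eta_\nu|\le C_4\varepsilon_\nu$ for large $\nu$. Then (C.3) gives $\|u_\nu-z\|\le C_5\varepsilon_\nu$.

The map $\Phi_\nu\circ\Psi$ is of the permitted form, so this contradicts the choice of the candidates. ∎

## D Proof of Theorem 2.4

Let $\kappa_r(z)$ be the $r$-th cumulant of $\langle w,z\rangle$. It is a homogeneous polynomial of degree $r$. Since $b$ and $w$ are independent, the $r$-th conditional cumulant of $y$ is $\gamma_r+\kappa_r(z)$ for a constant $\gamma_r$. The families $(m_r)$, $(\mu_r)$ and $(\kappa_r)$ therefore generate the same algebra.

**Agreement on an open set.** Assume the spanning condition. Choose $d$ of the $\kappa_r$ whose Jacobian is nonsingular at a point $u_0$, and write $\kappa:\mathbb R^d\to\mathbb R^d$ for the map they form. Lemma A.1(i), with $R$ large, gives $M\ge d$ for every sufficient model, as in Appendix A.

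Take a regular sufficient model. Absorbing an affine map into its heads, we may suppose that $h(0)=0$ and $Dh(0)=I$. Its conditional cumulants $\hat\kappa_r$ are polynomials of degree at most $r$. By sufficiency and continuity, $\hat\kappa_r\circ h=\gamma_r+\kappa_r$ on $Z$. Near the origin,
$$\hat\kappa_r(u)=\gamma_r+\kappa_r(h^{-1}(u))=\gamma_r+\kappa_r(u)+O(|u|^{r+1}).$$
The degree bound gives $\hat\kappa_r=\gamma_r+\kappa_r$. Hence $\kappa\circ h=\kappa$ on $Z$.

By homogeneity, the maps $h_t(u)=h(tu)/t$ also satisfy $\kappa\circ h_t=\kappa$. As $t\to0$, they converge to the identity uniformly near $u_0$, where $\kappa$ is injective. So $h$ is the identity on a nonempty open set.

**Continuation.** Fix $i$ and put $\delta(z)=h_i(z)-z_i$. Any $d+1$ polynomials in $d$ variables are algebraically dependent, so some nonzero polynomial $H$ satisfies $H(\kappa(z),z_i)=0$ identically.

The components of $\kappa$ are algebraically independent. Thus $H(\kappa(z),z_i+t)$ is a nonzero polynomial in $(z,t)$. Write it as $t^eG(z,t)$, where $e\ge1$ and $G(\cdot,0)\ne0$. Evaluating the identity for $H$ at $h(z)$ gives
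$$\delta(z)^e\,G(z,\delta(z))=0\qquad(z\in Z).$$

Let $U$ be the set of points where $\delta$ and all its derivatives vanish. It is nonempty and closed in $Z$. At $z_0\in U$, the Taylor series of $G(z,\delta(z))$ is that of $G(z,0)$, so it is nonzero. On the other hand, $G(z,\delta(z))$ vanishes on the open set $\{\delta\ne0\}$, so all its derivatives vanish on the closure of that set. Hence $z_0$ is outside this closure, and $U$ is open.

By connectedness, $\delta=0$ on $Z$. Thus $h$ is affine. The last step of Appendix A gives the remaining conclusions.

**Necessity.** Let $s$ be the largest rank attained by the family $(\nabla\mu_r)$. This rank is attained on an open dense set. Near each point of that set there are coordinates in which every $\mu_r$ depends on the first $s$ coordinates only. By A1, the same holds for the law of $\langle w,z\rangle$.

If $s<d$, take a nonzero smooth vector field along the last coordinate, compactly supported in such a chart inside $Z$. Its flow for a short time is a diffeomorphism $h$ of $Z$ that preserves the law of the label. It differs from the identity only on a compact set, so it is not affine. With the true heads, it gives a regular sufficient model.

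**Sparsity implies the spanning condition.** By the preceding description, the gradients of the functions $z\mapsto\mathbb EF(\langle w,z\rangle)$, with $F\in C_c^\infty(\mathbb R)$, have rank at most $s$ on a dense set. They are continuous, so the same holds everywhere. It therefore suffices to find $d$ such functions with a nonsingular Jacobian at some point.

We do this by induction on $d$, for any law with a finite first moment that satisfies the ordering condition. First choose $F_1$ with $\mathbb E[w_1F_1'(w_1)]\ne0$. Such a function exists. Otherwise the nonzero finite signed measure $t\,\mathbb P(w_1\in dt)$ would have zero distributional derivative, and would be a multiple of Lebesgue measure. This settles $d=1$.

For $d>1$, write $w=(w_1,w')$. The law of $w'$ given $w_1=0$ satisfies the ordering condition. Let $F_2,\dots,F_d$ and a point $v_0\in\mathbb R^{d-1}$ be given by induction. Parametrize $z=(t,\epsilon v)$ and use the test functions $F_1$ and $F_j(\cdot/\epsilon)$. Their expectations are
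$$H_1=\mathbb EF_1(tw_1+\epsilon\langle w',v\rangle),\qquad H_j=\mathbb EF_j(tw_1/\epsilon+\langle w',v\rangle)\quad(j\ge2).$$
Consider their derivatives at $(1,v_0)$ as $\epsilon\to0$.

- We have $\partial_tH_1\to\mathbb E[w_1F_1'(w_1)]\ne0$ and $\nabla_vH_1\to0$.
- By dominated convergence, $\nabla_vH_j\to\mathbb E[w'F_j'(\langle w',v_0\rangle)\mathbf 1_{w_1=0}]$. These limits are linearly independent by induction.
- The derivatives $\partial_tH_j$ stay bounded, because $|w_1/\epsilon|\le\text{const}+|\langle w',v_0\rangle|$ wherever the factor $F_j'$ is nonzero.

The Jacobian determinant therefore has a nonzero limit, and any small $\epsilon$ completes the induction. ∎

## E Proof of Theorem 2.5

For each test function, $G_F=\hat G_F\circ h$, where $\hat G_F$ is a sum of smooth functions of at most $k$ features each. Fix a point $z_0$ at which the rank condition holds.

The space $L_{k+1}$ contains all affine polynomials, so the gradients $\nabla G_F(z_0)$ span $\mathbb R^d$. Hence $Dh(z_0)$ has rank $d$, and $M\ge d$.

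Now let the model be regular, and put $A=Dh(z_0)^{-1}$. Take $S\in\Delta$ of size $k$ and $\xi\in\mathbb R^S$. The rank condition provides $F$ with
$$G_F(z)=\langle\xi,z-z_0\rangle^{k+1}+O(|z-z_0|^{k+2}).$$
Consequently
$$\hat G_F(h(z_0)+u)=\langle A^\top\xi,u\rangle^{k+1}+O(|u|^{k+2}).$$
Every mixed derivative of $\hat G_F$ in $k+1$ distinct variables vanishes. So every product of $k+1$ distinct entries of $A^\top\xi$ is zero, and $A^\top\xi$ has at most $k$ nonzero entries. By Lemma A.2, $A$ is a scaled permutation matrix.

This holds at a dense set of points. Since $Dh$ is continuous and invertible, it is a scaled permutation matrix everywhere, and the permutation is constant on the connected set $Z$. By convexity, each coordinate of $h$ is a strictly monotone function of a single factor. ∎
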